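# Tight Bounds and Sharp Thresholds for Agnostic Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the agnostic clustering model of Balcan, Röglin, and Teng [6], every $(1+\alpha)$-approximate clustering is $\epsilon$-close to the target once an unknown $\nu$ fraction of the points is deleted. Let $b=(6+10/\alpha)\epsilon+\nu$. For clusters of arbitrary size, they proved that a short list achieving error $9\sqrt{b\log(k/b)}$ exists, and asked for a better bound and an efficient algorithm. We answer both questions. For every error $\gamma$ above a constant multiple of $b$, we construct in polynomial time a list of $O(\gamma^{-1}\log(1+k\gamma))$ clusterings. This length is optimal up to a constant factor, and for $k$-median so is the range of $\gamma$. For $\nu\le 1/3$ and small $\epsilon$ we also find two exact thresholds: the necessary length drops from unbounded to $2^{\Theta(k)}$ at $\gamma=\nu$, and to $\Theta(\log k)$ at $\gamma=\nu+\nu(1-\nu)^2$.

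## 1 Introduction

Objectives such as $k$-median and $k$-means often serve as proxies for an unknown target clustering. Balcan, Blum, and Gupta [3] studied the assumption that justifies this use: every $(1+\alpha)$-approximate solution misclassifies at most an $\epsilon$ fraction of the points. Under this $(1+\alpha,\epsilon)$-property, they find a clustering of error $O(\epsilon+\epsilon/\alpha)$ in polynomial time.

A few misplaced points can destroy the property. Balcan, Röglin, and Teng [6] therefore introduced the $(\nu,1+\alpha,\epsilon)$-property, which requires it only after some $\nu$ fraction of the data is deleted. Different deletions can support very different targets, so an algorithm must return a list. The length needed to come within error $\gamma$ of every possible target is the *clustering complexity*, a notion from [4]. We denote it by $\mathrm{CC}(\gamma,k)$.

Throughout, let
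$$b=(6+10/\alpha)\epsilon+\nu .$$
The algorithms of [6] require most points to lie in clusters of size $\Omega(bn)$. Without this requirement, [6] proves two existence results for $k$-median. A list of length $k$ achieves error $(k+4)b$ (Proposition 14), and a list of length $4\sqrt{\log(k/b)/b}$ achieves error $9\sqrt{b\log(k/b)}$ (Theorem 16). For fixed $b$, both become vacuous as $k$ grows. Improving the bound and making it efficient are the main questions left open there.

**Perspective:** We know of no later improvement of these bounds. Other work on stability with outliers also restricts the cluster sizes. The algorithms of [4, 5] build a hierarchy with a good pruning when every cluster is larger than the set of outliers. Awasthi et al. [1] recover a single clustering when the clusters are large and the objective of $k$-median *with outliers* is itself stable. In our setting, all clusters may be far smaller than the set of outliers, and the outliers need not be the ones an objective function would choose.

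**Our results:** We make no assumption on cluster sizes. Unless stated otherwise, the results hold for both $k$-median and $k$-means.

First, for an absolute constant $C$ and all $Cb\le\gamma\le 1/2$, we show that
$$\mathrm{CC}(\gamma,k)=\Theta\!\left(\frac{\log(1+k\gamma)}{\gamma}\right).$$
A deterministic polynomial-time algorithm attains the upper bound (Theorem 8), and Theorem 10 gives the lower bound. The achievable error thus falls from $O(\sqrt{b\log(k/b)})$ to $O(b)$. For $k$-median it can fall by at most a further constant factor: below $\min\{b,1\}/134$, no list length independent of $n$ suffices (Theorem 11).

Second, we determine the exact price of the outliers (Theorem 14). Fix $\nu\le1/3$, $\alpha$ and $\gamma$, and let $\epsilon$ be sufficiently small. As $k$ grows, there are three regimes.

| Error | Clustering complexity |
|---|---|
| $\gamma<\nu$ | $\infty$ |
| $\nu<\gamma<\nu+\nu(1-\nu)^2$ | $2^{\Theta(k)}$ |
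| $\nu+\nu(1-\nu)^2<\gamma<1$ | $\Theta(\log k)$ |

The loss in [6] comes from deleting the bad points of all clusterings in the list at once, so that the rest is laminar. We keep their idea of counting doublings [6, Lemma 15], but apply it to balls instead of clusters. Balls grow monotonically whatever the outliers are, so each target pays only for its own bad points.

## 2 The Model

An instance is a set $S$ of $n$ points in a metric space $(X,d)$. A *$k$-clustering* is a partition of $S$ into $k\ge2$ possibly empty sets $C_1,\dots,C_k$. Its cost is $\sum_i\min_{c_i}\sum_{x\in C_i}d(x,c_i)^p$. Following [6], for $k$-median we have $p=1$ and $c_i\in C_i$, and for $k$-means we have $p=2$ and $c_i\in X$.

For two partitions with any numbers of parts, $\mathrm{dist}(\mathcal P,\mathcal P')$ is the fraction of points on which they disagree under the best one-to-one matching of parts. Equivalently, it is the least fraction of points whose deletion makes them identical. It satisfies the triangle inequality. Partitions at distance at most $\gamma$ are *$\gamma$-close*.

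**Definition 1 ([6]).** *Let $\alpha>0$ and $\nu,\epsilon\in(0,1)$. A $k$-clustering $\mathcal C$ is* consistent *with the $(\nu,1+\alpha,\epsilon)$-property if there is $S'\subseteq S$ with $|S'|\ge(1-\nu)n$ such that every $k$-clustering of $S'$ whose cost is at most $1+\alpha$ times the optimum on $S'$ is $\epsilon$-close to the restriction of $\mathcal C$ to $S'$.*

**Definition 2 ([4, 6]).** *A list of $k$-clusterings has* error $\gamma$ *if every consistent clustering is $\gamma$-close to one of its members. The* clustering complexity $\mathrm{CC}(\gamma,k)$ *is the supremum, over instances, of the length of a shortest such list.*

We consider only instances with $\epsilon n\ge1$. An assumption of this kind is implicit in [6, Lemma 5]. As in [6], distinct points may be at distance zero. Our lower bounds do not depend on this: they take $X=S$, and consistency amounts to finitely many strict inequalities, which survive adding a tiny constant to all distances between distinct points.

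We write $B(x,r)=\{y\in S:d(x,y)\le r\}$, and $\log$ is to base 2. We use the following standard consequence of Azuma's inequality (see [10]). Suppose a function $f$ on the $t$-subsets of an $m$-set changes by at most $1$ when one element is exchanged. Then, for a uniformly random $t$-subset $T$,
$$\Pr[f(T)\ge \mathbb E f+\theta m]\le e^{-\theta^2m/2}.\tag{1}$$

## 3 Key Properties of Consistent Clusterings

Our upper bounds use only one consequence of consistency.

**Definition 3.** *A $k$-clustering has* $(\beta,\Lambda)$-cores at scale $r\ge0$ *if there are possibly empty sets $X_i\subseteq C_i$ of diameter at most $r$ such that $\sum_i|X_i|\ge(1-\beta)n$ and points of different sets $X_i$ are at distance more than $\Lambda r$.*

The next lemma is a variant of the decomposition into good and bad points in [3]. We prove it because we need arbitrary $\Lambda$.

**Lemma 4.** *For every $\Lambda\ge1$, every consistent clustering $\mathcal C$ has $(b_\Lambda,\Lambda)$-cores at some scale, where*
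$$b_\Lambda=\nu+9\epsilon+3(2\Lambda+1)^p\epsilon/\alpha .$$

*Proof.* Let $S'$ be as in Definition 1. Let $\mathcal C^*$ be an optimal clustering of $S'$, with cost $\mathrm{OPT}$, and let $c(x)$ be the center of the cluster of $x$. Put $\Delta=\alpha\,\mathrm{OPT}/(3\epsilon n)$. A point is *pinned* if $p=1$ and it is the median of a cluster with at least two points. An ordered pair $(x,y)$ from different clusters of $\mathcal C^*$ is *cheap* if $x$ is not pinned and
$$d(x,c(y))^p\le d(x,c(x))^p+\Delta .$$

Suppose there are $\lfloor2\epsilon n\rfloor+1\le3\epsilon n$ disjoint cheap pairs. For each of them, move $x$ to the cluster of $y$. If $p=1$, every nonempty cluster still contains its median, because a singleton cluster whose point is moved receives no points. The new cost is therefore at most $(1+\alpha)\mathrm{OPT}$. Each pair is separated in $\mathcal C^*$ and together in the new clustering, so the two clusterings disagree on more than $2\epsilon n$ points. This is impossible, as both are $\epsilon$-close to $\mathcal C$ on $S'$.

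Hence a maximal family of disjoint cheap pairs covers a set $V$ of at most $4\epsilon n$ points, and every cheap pair meets $V$. Define $t$ by $((2\Lambda+1)t)^p=\Delta$. Discard:

- the at most $\nu n$ points outside $S'$;
- the at most $\epsilon n$ points on which $\mathcal C^*$ and $\mathcal C$ disagree;
- $V$ and the pinned points of the clusters that meet $V$, at most $8\epsilon n$ points in all;
- the points with $d(x,c(x))>t$. There are none if $\mathrm{OPT}=0$, and otherwise at most $\mathrm{OPT}/t^p=3(2\Lambda+1)^p\epsilon n/\alpha$.

Let $X_i$ be what remains of $C_i$. Its diameter is at most $r=2t$. Suppose that $x$ and $y$ lie in different sets $X_i$ and $d(x,y)\le\Lambda r$. Then $d(x,c(y))^p\le\Delta$. If $x$ is not pinned, $(x,y)$ is a cheap pair that avoids $V$. If $x$ is pinned, take another point $x'$ of its cluster in $\mathcal C^*$. Then $x'\notin V$ and $d(x',c(y))\le d(x',x)+\Delta$, so $(x',y)$ is a cheap pair that avoids $V$. Both cases are contradictions. □

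## 4 Target Clusters of Arbitrary Size: the $(\nu,1+\alpha,\epsilon)$-property

Different targets may have cores at very different scales. Section 4.1 shows that a few radii serve all of them, and Section 4.2 turns each radius into a clustering. Section 4.3 gives matching lower bounds, and Section 4.4 locates the exact thresholds.

### 4.1 Choosing the Radii

Let $0<\eta\le\beta\le1$ and
$$L=\frac{\log(1+6k\beta)+4\min\{1,2k\beta\}}{\eta}.$$
For $\ell=0,\dots,\lceil\log k\rceil$, let $s_\ell=\eta n/2^\ell$, and let $r_\ell(x)$ be the least $r\ge 0$ with $|B(x,r)|\ge s_\ell$. We call the pair $(x,\ell)$ an *event*, and $r_\ell(x)$ its *time*. Events record the doublings of small balls. For large balls we use a density net in the sense of Chan, Dinitz, and Gupta [7].

---
**Algorithm 1** Choosing the radii

**Input:** $(S,d)$, $k$, $\beta$, $\eta$.

For each $u\in\{d(x,y):x,y\in S\}$:

**Step 1** Sort the events of time greater than $u$ by time. The *marks* are $u$ and the time of every $(\lfloor\eta n\rfloor+1)$-th event.

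**Step 2** Let $\sigma(x)=\max\{u,r_0(x)\}$. Starting from $N=\emptyset$, scan the points by nondecreasing $\sigma$, and add $x$ to $N$ if $d(x,z)>3\sigma(x)$ for all $z\in N$.

**Step 3** Let $R_u$ be the set of the numbers $12m$ for marks $m$, and $2^{\lceil\log d(z,z')\rceil+1}$ for distinct $z,z'\in N$.

**Output:** $R=R_u$ for the least $u$ with $|R_u|\le L$.

---

The output is well defined, since $|R_u|=1$ when $u$ is the diameter of $S$.

**Lemma 5.** *Let $X_1,\dots,X_k\subseteq S$ be any disjoint sets of diameter at most $r$ that cover at least $(1-\beta)n$ points. Then there are $\rho\in R$ with $\rho\le13r$, and sets $Y_i\subseteq X_i$ of diameter at most $\rho$, such that $\sum_i|X_i\setminus Y_i|\le2\eta n$.*

*Proof.* We first show that $|R_u|\le L$ when $u$ is the largest diameter of a set $X_i$.

If $x\in X_i$ and $r_\ell(x)>u$, then $|X_i|<s_\ell$. So $x$ has at most $\log(1+2\eta n/|X_i|)$ events of time greater than $u$. A point outside the sets $X_i$ has at most $\log(1+4k)$ events. By concavity of the logarithm, Step 1 sorts at most
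$$n\log(1+2k\eta+4k\beta)\le n\log(1+6k\beta)$$
events. Hence there are at most $1+\log(1+6k\beta)/\eta$ marks.

Each ball $B(z,\sigma(z))$ with $z\in N$ has at least $\eta n$ points, and points of two such balls are at distance more than $u$. So the balls are disjoint, and each $X_i$ meets at most one. This gives
$$|N|\le\min\{1/\eta,\;k+\beta/\eta\}\le\min\{1,2k\beta\}/\eta .$$

We now use the known fact that a finite metric has only linearly many distance scales (see, e.g., [9]). Take a minimum spanning tree of $N$, with edge lengths $\lambda_e$. If $2^{j-1}<d(z,z')\le2^j$, all edges of the tree path from $z$ to $z'$ have length at most $2^j$, and so
$$\sum_{e:\,\lambda_e\le2^j}\lambda_e2^{-j}>\tfrac12 .$$
Each edge contributes at most $2$ to the sum of the left side over all integers $j$. Hence at most $4(|N|-1)$ values of $j$ occur, and $|R_u|\le L$.

From now on, let $u$ be the value chosen by the algorithm. We have shown that $u\le r$. Let $m\ge u$ be the largest mark not exceeding $13r/12$. The events with time in $(m,13r/12]$ are consecutive and none gives a mark, so there are at most $\eta n$ of them. Delete their points, and delete every $X_i$ with $|X_i|<\eta n/k$. This removes at most $2\eta n$ points. Let $Y_i$ be what remains of $X_i$, and let $D\le r$ be the largest diameter of a set $Y_i$. If $D\le12m$, take $\rho=12m\le13r$.

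Otherwise choose $x,y\in Y_i$ with $d(x,y)=D>12m$, named so that $a=|B(x,m)|\le|B(y,m)|$. These two balls are disjoint. Since $m<r/12$, both lie in $B(x,13r/12)$, as does $X_i$. Thus
$$|B(x,13r/12)|\ge\max\{2a,\eta n/k\}.$$
If $a<\eta n$, the least $s_\ell$ exceeding $a$ is at most $\max\{2a,\eta n/k\}$. Then $x$ has an event with time in $(m,13r/12]$, and would have been deleted. So $a\ge\eta n$, and $\sigma(x),\sigma(y)\le m$.

By Step 2 there are $z,z'\in N$ within distance $3m$ of $x$ and $y$, respectively. As $6m<D/2$, we have $D/2<d(z,z')<3D/2$. The radius $\rho=2^{\lceil\log d(z,z')\rceil+1}\in R$ satisfies $D<\rho<6D\le6r$. □

### 4.2 An Efficient Algorithm

Given a radius, we partition $S$ greedily. The procedure combines the choice of a largest neighborhood, used for small clusters in [3], with the expanded disks of Charikar et al. [8] and the region growing of Awerbuch [2]. Its output may have more than $k$ parts.

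---
**Algorithm 2** Partitioning at one radius

**Input:** $(S,d)$, $\rho\ge0$, $\tau\in(0,1]$.

Set $W=S$, and write $B_W(x)=B(x,\rho)\cap W$. While $W\ne\emptyset$:

**Step 1** Let $K$ be a largest set $B_W(x)$ with $x\in W$.

**Step 2** Let $K^+=\{x\in W:d(x,K)\le\rho\}$. If some $x\in K^+$ has $|B_W(x)\setminus K|>\tau|K|$, add $B_W(x)$ to $K$ and repeat Step 2.

**Step 3** Output $K^+$ as a part and remove it from $W$.

---

Let $J=\lceil\tau^{-1}\log(1/\tau)\rceil$. In particular, $J=0$ when $\tau=1$.

**Lemma 6.** *If $\mathcal C$ has $(\beta',2J+4)$-cores $Y_1,\dots,Y_k$ at scale $\rho$, then the output of Algorithm 2 is $(1+\tau)\beta'$-close to $\mathcal C$.*

*Proof.* Let $a$ be the size of $K$ in Step 1. A $j$-th addition in Step 2 requires $a>\tau|K|\ge\tau(1+\tau)^{j-1}a$. Since $\log(1+\tau)\ge\tau$, this forces $j\le J$. The diameter of $K$ starts at most $2\rho$. It grows by at most $2\rho$ with each addition, and by at most $2\rho$ on passing to $K^+$. So each part has diameter at most $(2J+4)\rho$ and meets at most one core.

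For each nonempty $Y_i$, match $C_i$ to the first part $K^+$ that meets $Y_i$. While this part is built, $Y_i\subseteq W$. If the final set $K$ meets $Y_i$, then $Y_i\subseteq K^+$. Otherwise $K$ meets no core, and any $x\in K^+\cap Y_i$ has $Y_i\subseteq B_W(x)\setminus K$. The stopping rule then gives $|Y_i|\le\tau|K|$.

The sets $K$ in this second case are disjoint and avoid the cores, so they contain at most $\beta'n$ points. Hence at most $\tau\beta'n$ core points disagree, and there are at most $\beta'n$ other points. □

**Proposition 7.** *Let $\Lambda=26(J+2)$ and suppose $b_\Lambda\le\beta$. In polynomial time we can compute at most $L$ partitions such that every consistent clustering is $(1+\tau)(b_\Lambda+2\eta)$-close to one of them.*

*Proof.* Run Algorithm 2 for each $\rho\in R$. By Lemma 4, a consistent clustering has $(b_\Lambda,\Lambda)$-cores at some scale $r$. Apply Lemma 5 to these cores. Since $\Lambda r\ge(2J+4)\rho$, the resulting sets $Y_i$ are $(b_\Lambda+2\eta,2J+4)$-cores at scale $\rho$. Now apply Lemma 6. □

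It remains to reduce the number of parts to $k$. For a set $T$ of parts, its *mass* $a(T)$ is the fraction of points it covers. Suppose a $k$-clustering $\mathcal C$ is $\delta$-close to a partition $\mathcal P$, and let $T$ be the set of parts matched to clusters of $\mathcal C$. Then $|T|\le k$ and $a(T)\ge1-\delta$. If a $k$-clustering $\mathcal H$ places the parts of some $T'\subseteq T$ inside distinct clusters, the same matching shows that
$$\mathrm{dist}(\mathcal H,\mathcal C)\le\delta+a(T\setminus T').\tag{2}$$

We can now prove the main upper bound.

**Theorem 8.** *Let $C=256$ for $k$-median and $C=27000$ for $k$-means, and let $Cb\le\gamma\le1$. Given only $(S,d)$, $k$ and $\gamma$, a deterministic polynomial-time algorithm outputs a list of $k$-clusterings with error $\gamma$ and length at most*
$$\frac{16}{\gamma}\Big(\log(1+k\gamma)+\min\{4,k\gamma\}\Big)=O\!\left(\frac{\log(1+k\gamma)}{\gamma}\right).$$

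*Proof.* Take $\tau=1$, $\beta=\gamma/8$ and $\eta=\gamma/16$. Then $\Lambda=52$ and
$$b_\Lambda=\nu+9\epsilon+3\cdot105^p\epsilon/\alpha\le Cb/8\le\beta .$$
By Proposition 7, every consistent clustering is $\delta$-close to one of at most $L$ partitions, where $\delta=\gamma/2$. Here $L$ is at most the stated length.

For each partition, let $I$ be the set of its $k$ largest parts, or of all parts if there are fewer. Make these the clusters, and add the remaining points to the first cluster. Since $|T|\le|I|$,
$$a(T\setminus I)\le a(I\setminus T)\le1-a(T)\le\delta .$$
By (2) with $T'=T\cap I$, the error is at most $2\delta=\gamma$. □

Theorem 8 implies Theorem 16 of [6], including its constants. That theorem has error $\gamma_0=9\sqrt{b\log(k/b)}$ and length $36\log(k/b)/\gamma_0$. In the nontrivial range $b\le 1$ and $\gamma_0<1$, we have $b<1/81$, and hence $\gamma_0>\gamma_0^2=81b\log(k/b)>256b$. So Theorem 8 applies at $\gamma_0$, with length at most $16(\log k+5)/\gamma_0\le16\log(k/b)/\gamma_0$.

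### 4.3 Lower Bounds

The bounds in this section hold for all $\nu,\epsilon\in(0,1)$ and $\alpha>0$. A *group* is a set of points at mutual distance zero. We start with a simple test for consistency (compare [1, Lemma 2.4]).

**Lemma 9.** *Let $|S'|\ge(1-\nu)n$. Suppose $S'$ is partitioned into $k$ nonempty sets of diameter at most $D$, at mutual distances greater than $2(1+\alpha)nD$. Then this partition is the only $(1+\alpha)$-approximate clustering of $S'$, and every $k$-clustering of $S$ extending it is consistent.*

*Proof.* The partition costs at most $nD^p$. Any other $k$-clustering has a cluster that meets two of the sets. Some point is then farther than $(1+\alpha)nD$ from its center, so the cost exceeds $(1+\alpha)nD^p$. □

As in [6, Theorem 10], we use distant points to absorb centers. We replace the chain of merges used there by a balanced tree.

**Theorem 10.** *For $0<\gamma\le1/16$,*
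$$\mathrm{CC}(\gamma,k)\ge\frac{\ln(1+k\gamma)}{16\gamma}.$$
*For every fixed $\gamma<1$, $\mathrm{CC}(\gamma,k)=\Omega(\log k)$. Consequently, $\mathrm{CC}(\gamma,k)=\Theta(\gamma^{-1}\log(1+k\gamma))$ for $Cb\le\gamma\le1/2$, with absolute constants.*

*Proof.* Let $h=\lfloor\log k\rfloor$ and $K=2^h$. Let $A$ consist of $K$ equal groups, listed in a fixed order. Merge them in $h$ rounds, where each round joins consecutive parts in pairs, one pair at a time, from first to last. Let $\mathcal Q_t$ be the partition of $A$ after $t$ merges, for $0\le t<K$.

Add $k-1$ extra points, and let $H=3(1+\alpha)n$. Two groups first joined by merge $t$ are at distance $H^t$. Each extra point is at distance $H^K$ from all other points. These distances satisfy the ultrametric inequality. Take the groups so large that $k-1\le\min\{\nu,(1-\gamma)/2\}n$. Lemma 9, applied to the parts of $\mathcal Q_t$ and $k-K+t$ of the extra points, gives a consistent clustering $\mathcal C_t$ that restricts to $\mathcal Q_t$ on $A$.

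Let $V(t)$ be the total size of the parts created by the first $t$ merges, divided by $|A|$. Let $t<t'$, and view the order of the groups as cyclic. The parts created by merges $t+1,\dots,t'$ are then consecutive arcs, so they cover a $\min\{1,V(t')-V(t)\}$ fraction of $A$. Each part of $\mathcal Q_{t'}$ created by one of these merges has two equal halves that $\mathcal Q_t$ separates. Therefore
$$\mathrm{dist}(\mathcal Q_t,\mathcal Q_{t'})\ge\tfrac12\min\{1,V(t')-V(t)\}.$$

Suppose $\gamma\le1/16$, and let $u\le1$ be the power of two in $(8\gamma,16\gamma]$. Select the indices $t$ for which $V(t)$ is a multiple of $u$. As $|A|\ge n/2$, the selected clusterings $\mathcal C_t$ have pairwise distances at least $u/4>2\gamma$. So each needs its own member of the list. We select $t=0$, and $\min\{2^i,1/u\}$ indices from the round with $2^i$ merges. Using $\min\{1,z\}\ge\ln\frac{1+2z}{1+z}$, the number selected is
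$$1+\frac1u\sum_{i=0}^{h-1}\min\{1,2^iu\}\;\ge\;1+\frac1u\ln\frac{1+Ku}{1+u}\;\ge\;\frac{\ln(1+Ku)}{u}\;\ge\;\frac{\ln(1+k\gamma)}{16\gamma}.$$

For any $\gamma<1$, put $a=(1-\gamma)/2$, $s=\lceil2/a\rceil$ and $w=\lceil2\log s\rceil$. Select the partitions reached after $0,w,2w,\dots$ rounds. Any two of them agree on at most $2^{-w}n$ points. A clustering that is $\gamma$-close to $\mathcal C_t$ coincides with $\mathcal Q_t$ on a set of at least $an$ points. For different selected $t$, these sets share at most $2^{-w}n$ points. So $s$ of them would cover at least $(sa-s^22^{-w}/2)n>n$ points, which is impossible. The list therefore has length at least $h/(ws)$.

The last claim follows from Theorem 8, using $\mathrm{CC}(\gamma,k)\ge\mathrm{CC}(1/2,k)$ when $1/16<\gamma\le1/2$. □

Next we show that error of order $b$ is unavoidable.

**Theorem 11.** *We have $\mathrm{CC}(\gamma,k)=\infty$ if*

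*(a) $\gamma<(1-1/k)\max\{\nu,\epsilon\}$, or*

*(b) the objective is $k$-median and $\gamma<\min\{1,\epsilon/\alpha\}/12$.*

*In particular, for $k$-median, $\mathrm{CC}(\gamma,k)=\infty$ whenever $\gamma<\min\{b,1\}/134$.*

*Proof.* (a) Take $k$ large groups at mutual distance $1$, and let $\zeta=\max\{\nu,\epsilon\}$. Fix a set $Z$ of $\lfloor\zeta n\rfloor$ points that contains no whole group. Start from the partition into groups, and reassign each point of $Z$ independently to a uniformly random cluster. By Lemma 9, the result is consistent: use $S'=S\setminus Z$ if $\zeta=\nu$, and $S'=S$ if $\zeta=\epsilon$.

For a fixed $k$-clustering and a fixed bijection of clusters, each point of $Z$ disagrees independently with probability $1-1/k$. By Hoeffding's inequality, a fixed clustering is $\gamma$-close to the random target with probability at most $k!\,e^{-\Omega(n)}$. The necessary list length thus tends to infinity with $n$.

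(b) If $\alpha>1/6$, then $\gamma<\epsilon/2$ and (a) applies. So let $\alpha\le1/6$ and $\mu=\min\{1,\epsilon/\alpha\}/3$. Fix an integer $F$, and let $n$ be large. The instance consists of:

- a set $Z$ of $N=2^F\lfloor\mu n/2^F\rfloor$ points, with subsets $Z_1,\dots,Z_F$ of size $N/2$ whose pairwise intersections have size $N/4$;
- $F$ hubs $h_1,\dots,h_F$;
- $k-2$ far points, each at distance $4n$ from every other point;
- one group $A$ containing all remaining points.

The distance from $h_f$ to each point of $Z_f$ is $2$, all distances between $A$ and $Z$ are $3$, and all unspecified distances are $4$. The triangle inequality holds because the positive distances not involving far points lie in $[2,4]$.

Let $\mathcal C_f$ have the clusters $Z_f\cup\{h_1,\dots,h_F\}$ and $A\cup(Z\setminus Z_f)$, and the far points as singletons. To see that it is consistent, form $S'$ by deleting all hubs but $h_f$. The optimum on $S'$ is at most $5N/2$. In any $(1+\alpha)$-approximate clustering the far points are singletons, which leaves at most two other medians.

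Give the points of $A$, $Z_f$ and $Z\setminus Z_f$ the prices $0$, $2$ and $3$. The prices sum to $5N/2$. Call a point of $Z_f$ *settled* if its median is $h_f$, and call any other point of $A\cup Z$ settled if its median is in $A$. A settled point pays its price. An unsettled point pays at least its price plus one, unless it is one of at most two medians in $Z$. So the number $e$ of unsettled points satisfies
$$e\le\tfrac52\alpha N+8\le\min\{\tfrac5{12}N,\ \tfrac56\epsilon n\}+8 .$$
For large $n$ we get $e<N/2$, so the two medians are $h_f$ and a point of $A$. The clustering then agrees with $\mathcal C_f$ except on the $e\le\epsilon|S'|$ unsettled points. Hence $\mathcal C_f$ is consistent.

Any two clusterings $\mathcal C_f$ disagree on at least $N/2$ points, and $N/(2n)\to\mu/2>2\gamma$. So the list needs $F$ members, and $F$ was arbitrary.

Finally, suppose $\gamma<1/134$ and neither (a) nor (b) applies. Then $\nu,\epsilon\le2\gamma$ and $\epsilon/\alpha\le12\gamma$, so $b\le134\gamma$. □

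### 4.4 Exact Thresholds

When $\tau$, $\eta$ and $\epsilon$ are small, the partitions of Proposition 7 have error close to $\nu$. Any further loss comes from reducing them to $k$ clusters. Keeping the $k$ largest parts can double the error. It is better to put two parts in one cluster, which is then useful if either part belongs to the target. We show that such pairing is optimal for $\nu\le1/3$.

Define $\psi(x)=x(1-x)^2$ for $0\le x\le1/3$, and $\psi(x)=4/27$ for $x\ge1/3$. This function is continuous, concave and nondecreasing, and $x(1-x)^2\le\psi(x)$ on $[0,1]$.

**Lemma 12.** *Let $\mathcal P$ be a partition of $S$ and $\theta\in(0,1)$. There are lists $\mathcal L_1$ and $\mathcal L_2$ of $k$-clusterings such that $|\mathcal L_1|\le2^{\lceil k/\theta\rceil}$, $|\mathcal L_2|$ is bounded in terms of $\theta$ alone, and every $k$-clustering that is $\delta$-close to $\mathcal P$ is*

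*(a) $(\delta+\theta)$-close to a member of $\mathcal L_1$, and*

*(b) $(\delta+\psi(\delta)+6\theta)$-close to a member of $\mathcal L_2$.*

*Proof.* Call a part *light* if its mass is at most $\theta/k$. With $T$ as in (2), the light parts in $T$ have total mass at most $\theta$.

(a) Fewer than $k/\theta$ parts are not light. For each set of at most $k$ of them, list a clustering that puts them in distinct clusters, and apply (2).

(b) Call a part *heavy* if its mass exceeds $1/(\theta k)$. There are at most $\theta k$ heavy parts. Divide the parts that are neither light nor heavy into $Q=\lceil\log_{1+\theta}\theta^{-2}\rceil$ classes, where the masses in class $c$ lie in an interval $(l_c,(1+\theta)l_c]$. We ignore empty classes.

*One class.* Consider a class of $m$ parts. An ordering of the class and an integer $0\le t\le m$ define $t$ *bins*:

- If $t\ge m/2$, the first $2(m-t)$ parts form consecutive pairs, and each remaining part is a bin by itself.
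- If $t<m/2$, the first $2t$ parts form consecutive pairs, and the rest are unused.

Given a set $U$ of $t$ parts, choose one *representative* from $U$ in every bin that meets $U$. The *loss* is the number of members of $U$ not chosen.

Let $x=1-t/m$, and let the ordering be uniformly random. In the first case, the loss is the number of pairs inside $U$. Its mean is at most $(m-t)(t/m)^2\le m\psi(x)$. In the second case, it is the number of pairs disjoint from $U$. Its mean is at most $m(1-x)x^2\le4m/27=m\psi(x)$, since $x>1/2$.

The positions of $U$ form a uniformly random $t$-subset, and one exchange changes the loss by at most $1$. By (1), the loss exceeds $m(\psi(x)+\theta)$ with probability at most $e^{-\theta^2m/2}$. Let $M=\lceil2/\theta^2\rceil$, so that $2^me^{-M\theta^2m/2}<1$. By a union bound, we can fix $M$ orderings such that every subset $U$ of the class has loss at most $m(\psi(1-|U|/m)+\theta)$ in one of them.

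*The list.* Let class $c$ have $m_c$ parts, and let $s=\lceil\theta k/Q\rceil$. For each class, choose one of its $M$ orderings and a value
$$t_c\in\big\{\min\{m_c,is\}:i=0,\dots,\lceil Q/\theta\rceil\big\}.$$
Form the resulting bins, and one more bin for each heavy part. Keep the $k$ bins of largest mass as clusters, or all bins if there are fewer. Add all other points to the first cluster. The list $\mathcal L_2$ contains the outcomes of all these choices, so $|\mathcal L_2|\le(M(\lceil Q/\theta\rceil+1))^Q$.

*The error.* Let $T_c$ be the set of members of $T$ in class $c$. Choose the least allowed $t_c\ge|T_c|$, so that $t_c-|T_c|\le s-1\le\theta k/Q$. Extend $T_c$ to a set $U_c$ of $t_c$ parts of the class, and choose an ordering with small loss for $U_c$. There are at most $k+2\theta k$ bins. Each bin not kept has mass at most $1/k$, so these bins have total mass at most $2\theta$.

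Let $T'$ consist of the members of $T$ that lie in kept bins and are either heavy or representatives. They lie in distinct clusters. With $w_c=l_cm_c$ and $x_c=1-t_c/m_c$,
$$a(T\setminus T')\le3\theta+(1+\theta)\sum_cw_c\big(\psi(x_c)+\theta\big).$$
We have $\sum_cw_c\le1$ and
$$\sum_cw_cx_c=\sum_cl_c(m_c-t_c)\le1-a(T)\le\delta .$$
Jensen's inequality, with the missing weight placed at $0$, gives $\sum_cw_c\psi(x_c)\le\psi(\delta)$. Hence $a(T\setminus T')\le\psi(\delta)+6\theta$, and (2) completes the proof. □

The matching lower bound allows members of the list to split and combine groups arbitrarily.

**Lemma 13.** *Fix $\nu\in(0,1)$ and $\gamma<\gamma^*=\nu+\nu(1-\nu)^2$. For all $\alpha$ and $\epsilon$, we have $\mathrm{CC}(\gamma,k)\ge2^{\Omega(k)}$ as $k\to\infty$.*

*Proof.* Take $m=\lfloor k/(1-\nu)\rfloor$ groups $A_1,\dots,A_m$ of $g$ points each, at mutual distance $1$. Choose a uniformly random $k$-subset $T$ of the indices, and put the corresponding groups in distinct clusters. Assign every other point independently to a uniformly random cluster. The resulting target is consistent by Lemma 9.

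Fix a $k$-clustering $\mathcal H=(H_1,\dots,H_k)$, and let $w_{ij}=|H_i\cap A_j|/g$. Thus $\sum_iw_{ij}=1$ for every $j$. Under any matching, at most $g\,f(T)$ points of the chosen groups agree, where
$$f(T)=\sum_{i=1}^k\max_{j\in T}w_{ij}.$$

Let $q_1=k/m$. Let $q_2=\frac{k(m-k)}{m(m-1)}\le q_1$ be the probability that $T$ contains one given index and omits another. For each $i$, let $j_i$ maximize $w_{ij}$. If $j_i\in T$, the $i$-th term of $f(T)$ is $w_{ij_i}$. Otherwise it is at most $\sum_{j\in T}w_{ij}$. Therefore
$$\mathbb E\max_{j\in T}w_{ij}\le q_1w_{ij_i}+q_2\sum_{j\ne j_i}w_{ij}\le(q_1-q_2)+q_2\sum_jw_{ij}.$$
Summing over $i$ and letting $k\to\infty$, we get
$$\frac{\mathbb Ef}{m}\le q_1^2+q_2(1-q_1)\longrightarrow(1-\nu)^2+\nu^2(1-\nu)=1-\gamma^* .$$

Put $\theta=(\gamma^*-\gamma)/4$. For large $k$, we have $\mathbb Ef/m+1/k\le1-\gamma^*+\theta$ for every $\mathcal H$. Adding an index to a set raises $f$ by between $0$ and $1$, so an exchange changes $f$ by at most $1$. By (1), $f(T)\le\mathbb Ef+\theta m$ except with probability $e^{-\theta^2m/2}$.

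Given $T$ and a bijection of clusters, each point outside the chosen groups agrees independently with probability $1/k$. So, except with probability $k!\,e^{-2\theta^2n}$, at most $(1/k+\theta)n$ of these points agree under every bijection. Choose $g$ so large that this probability is at most $e^{-\theta^2m/2}$.

Outside these two events, the fraction of agreeing points is at most $1-\gamma^*+3\theta<1-\gamma$. A list with error $\gamma$ thus needs at least $\frac12e^{\theta^2k/2}$ members. □

**Theorem 14.** *Fix $\nu\in(0,1/3]$ and $\alpha>0$, let $\gamma^*=\nu+\nu(1-\nu)^2$, and fix $\gamma\in(0,1)\setminus\{\nu,\gamma^*\}$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all sufficiently large $k$,*
$$\mathrm{CC}(\gamma,k)=\begin{cases}\infty&\text{if }\gamma<\nu,\\[2pt] 2^{\Theta(k)}&\text{if }\nu<\gamma<\gamma^*,\\[2pt] \Theta(\log k)&\text{if }\gamma>\gamma^*.\end{cases}$$
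*The implied constants depend only on $\nu$ and $\gamma$.*

*Proof.* The three lower bounds are Theorem 11(a), Lemma 13 and Theorem 10.

For the upper bounds, let $\theta>0$ be small. Apply Proposition 7 with $\beta=1$ and $\tau=\eta=\theta$, and choose $\epsilon_0$ so that $b_\Lambda\le\nu+\theta$. We obtain $O(\theta^{-1}\log k)$ partitions, and every consistent clustering is $\delta$-close to one of them, where $\delta=(1+\theta)(\nu+3\theta)$.

Apply Lemma 12 to each partition. Part (a) gives a list of length $2^{O(k)}$ with error $\delta+\theta$. Part (b) gives a list of length $O(\log k)$ with error $\delta+\psi(\delta)+6\theta$. As $\theta\to0$, these errors tend to $\nu$ and $\gamma^*$, respectively. So it suffices to fix $\theta$ small enough in terms of $\nu$ and $\gamma$. □

## 5 Discussion and Open Questions

Small clusters are no obstacle to agnostic clustering: error $O(b)$ is achievable in polynomial time, with a list whose length is optimal up to a constant factor. The upper bounds use the objective only through Lemma 4, so they apply to any property that guarantees separated cores.

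The logarithmic lists of Theorem 14 can also be constructed efficiently. The only nonconstructive step is the choice of orderings in Lemma 12(b). If they are drawn at random, with a larger constant $M$, the algorithm runs in polynomial time for fixed $\nu$ and $\gamma$, and succeeds for any given target with probability at least $0.99$.

**Open Questions:** For $\nu>1/3$, our proofs place the threshold for logarithmic lists between $\nu+\nu(1-\nu)^2$ and $\min\{1,\nu+4/27\}$. We do not know its exact value.

Theorem 11(b) uses the requirement that medians belong to their clusters. When centers may be arbitrary points of the ambient space, as for $k$-means, lists of bounded length might achieve error well below $\epsilon/\alpha$ if $\nu$ is much smaller than $\epsilon$ and $\alpha$ is small.

## References

1. P. Awasthi, A. Bakshi, M. F. Balcan, C. White, and D. P. Woodruff. Robust communication-optimal distributed clustering algorithms. In *ICALP*, 2019. arXiv:1703.00830.
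2. B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4), 1985.
3. M. F. Balcan, A. Blum, and A. Gupta. Clustering under approximation stability. *J. ACM*, 60(2), 2013. Preliminary version in *SODA*, 2009.
4. M. F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.
5. M. F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *J. Mach. Learn. Res.*, 15, 2014.
6. M. F. Balcan, H. Röglin, and S.-H. Teng. Agnostic clustering. In *ALT*, 2009.
7. T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *ESA*, 2006.
8. M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.
9. C. Coester and Y. Huang. Online monotone metric embeddings. arXiv:2604.27059, 2026.
10. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.
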